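# Optimal choice of the non-recurrent set for Koopman eigenfunctions of ergodic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The construction of Koopman eigenfunctions due to Korda and Mezić has three ingredients: eigenvalues, boundary functions and a non-recurrent set. The first two are optimized, whereas the third is taken as given. This work determines how much can be gained by optimizing the third, for ergodic flows and scalar observables, in mean square and in the limit of a long horizon $T$. Let $B$ be the measure of the set of frequencies where the spectral density of the observable is positive, and suppose that the trajectories issuing from the non-recurrent set asymptotically cover the state space in measure. If $0<B<\infty$, then $BT$ eigenfunctions suffice for the projection error to tend to zero. We prove that no choice of the set lowers this rate below $B/4$. The rate $B/4$ is *attained*, along a sequence of horizons, by a class of observables of Heisenberg nilflows. More generally, we obtain sharp bounds on the limiting error for every budget proportional to $T$ and every positive covered fraction. For Kolmogorov flows the choice of the set has no effect on the limiting error. In that case, under a non-degeneracy condition, the optimal eigenvalues equidistribute on the imaginary axis over a superlevel set of the spectral density.

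## 1 Introduction

A linear predictor for a nonlinear system is obtained by approximating the observable of interest with a sum of Koopman eigenfunctions. Korda and Mezić [1], building on the open eigenfunctions of [2], generate these by prescribing values on a *non-recurrent set* $\Gamma$ and propagating them along the flow for a time $T$. Every complex number is then an admissible eigenvalue, and both the eigenvalues and the prescribed values can be optimized; see also [3]. The method was designed for transients, and [1] leaves recurrent dynamics open.

Recurrence does not prevent the construction. By the Rokhlin lemma [4], an aperiodic measure-preserving flow has, for every $T$, non-recurrent sets whose trajectories of length $T$ cover nearly all of the measure. There are many such sets, and choosing one amounts to deciding where long trajectories are cut and the predictor is restarted. This raises a question that does not seem to have been asked: *how many eigenfunctions can be saved by choosing $\Gamma$ well?*

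In this work we answer the question for ergodic flows as $T\to\infty$. The benchmark is classical. For initial conditions drawn from the invariant measure, the best $N$ functions of time are asymptotically no better than the $N$ most energetic Fourier modes [5, 6]. Initial conditions in $\Gamma$, however, form a set of measure zero, and the signals they generate need not be stationary. For example, each narrow frequency band might be active only near one time $t\in[0,T]$. Such a band can be generated by exponentials decaying from the nearer end of the horizon, at a cost proportional to $\min(t,T-t)$ rather than $T$. The average of this cost is $T/4$.

Our main result is that this mechanism gives the largest possible gain. Theorem 1 proves the corresponding lower bound for all ergodic flows and arbitrary complex eigenvalues. Theorem 2 shows that a smooth three-dimensional flow attains it, with any prescribed spectral density. Theorem 3 shows that no gain is possible for Kolmogorov flows. Under a non-degeneracy condition, it also identifies for these flows the limiting distribution of the minimizers of the non-convex eigenvalue selection problem of [1].

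Existing work on recurrent dynamics computes spectral measures [7, 8] or approximate eigenfunctions [9]. Rokhlin towers are a standard source of the latter; see, e.g., [10]. We are not aware of earlier bounds on the number of eigenfunctions that hold uniformly over the tower. Our proofs borrow three ideas. The Fourier coefficients of an exponential sum are rational in the index and hence have a low-rank Loewner matrix, as exploited in [11]. Quadratic forms of regular stationary sequences can be controlled by martingale approximation, as in [12]. Zeros of entire functions can be counted using the compactness of subharmonic functions [13].

**Notation.** We write $\mathrm e(s)=e^{2\pi is}$ and denote the Lebesgue measure of $F\subset\mathbb R$ by $|F|$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. Other norms are $L^2$ norms unless indicated.

## 2 Koopman operator

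Consider $\dot x=f(x)$ with $f$ Lipschitz. We assume that the flow $S_t$, $t\in\mathbb R$, preserves a compact set $X\subset\mathbb R^d$ and an ergodic Borel probability measure $\mu$ on $X$. The operators $\mathcal K_tb=b\circ S_t$ are unitary on $L^2(\mu)$. The spectral measure $\sigma_b$ of $b$ is defined by
$$\langle\mathcal K_tb,b\rangle=\int \mathrm e(\omega t)\,d\sigma_b(\omega).$$
The spectral projection of $b$ associated to a Borel set $F\subset\mathbb R$ is denoted by $b_F$. Its spectral measure is $1_F\sigma_b$.

We fix an observable $h\in L^2(\mu)$. It is scalar, in keeping with the componentwise optimization in [1]. Let $\rho$ be the density of the absolutely continuous part of $\sigma_h$, and let $B=|\{\rho>0\}|\in[0,\infty]$. Given a Borel set $F$ of finite measure and $\epsilon>0$, there is a finite union $G$ of bounded open intervals with
$$|G|\le|F|+\epsilon,\qquad \sigma_h(G^c)\le\int_{F^c}\rho+\epsilon.\tag{1}$$
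This follows from outer regularity, applied to the union of $F$ and a null set carrying the singular part of $\sigma_h$.

**Eigenfunctions.** A compact set $\Gamma\subset X$ is *non-recurrent* if $S_t(\Gamma)\cap\Gamma=\emptyset$ for $0<t\le T$. Then $(x_0,t)\mapsto S_t(x_0)$ is a homeomorphism of $\Gamma\times[0,T]$ onto its image $X_T$. Following [1], for $\lambda\in\mathbb C$ and $g\in\mathcal C(\Gamma)$ we set
$$\phi_{\lambda,g}(S_t(x_0))=e^{\lambda t}g(x_0),\qquad x_0\in\Gamma,\quad t\in[0,T].$$

**Projection error.** The optimal error with $N$ eigenfunctions is
$$E=\inf_{\lambda_j,\,g_j}\ \frac1{\mu(X_T)}\int_{X_T}\Big|h-\sum_{j=1}^N\phi_{\lambda_j,g_j}\Big|^2d\mu .$$
Since $\mu$ is invariant, its normalized restriction to $X_T$ has the form $\nu\otimes dt/T$, with $\nu$ a probability measure on $\Gamma$. Thus $E$ is also the mean square error on $[0,T]$ of the best linear predictor built from these eigenfunctions and started on $\Gamma$.

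Let $\mathcal H=L^2([0,1];L^2(\nu))$, and define $J:L^2(\mu)\to\mathcal H$ by $(Jb)(u)(x_0)=b(S_{uT}(x_0))$. Then $\|Jb\|^2\le\|b\|^2/\mu(X_T)$. Since $\mathcal C(\Gamma)$ is dense in $L^2(\nu)$,
$$E=\inf_{v\in\mathcal E_N}\|Jh-v\|^2,\qquad \mathcal E_N=\Big\{\sum_{j=1}^Ne^{\lambda_jTu}g_j:\ \lambda_j\in\mathbb C,\ g_j\in L^2(\nu)\Big\}.$$

**Goals.** We study $E$ along sequences $(\Gamma_k,T_k,N_k)$ satisfying
$$T_k\to\infty,\qquad \mu(X_{T_k})\to\theta\in(0,1],\qquad N_k/T_k\to\kappa\in(0,\infty).\tag{2}$$
The index $k$ is usually suppressed, and limits refer to $k\to\infty$. The results are expressed through
$$D(\kappa)=\inf\Big\{\int(1-\beta)\rho:\ \int\beta\le\kappa\Big\},\qquad D_*(\kappa)=\inf\Big\{\int(1-\beta)\rho:\ \frac14\int\beta^2\le\kappa\Big\},$$
where $\beta:\mathbb R\to[0,1]$ is measurable. The value $\beta(\omega)$ represents the fraction of the energy captured at frequency $\omega$.

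Both functions are convex and hence continuous on $(0,\infty)$. The first infimum is attained by an indicator function selecting the largest values of $\rho$. For $4\kappa<B$, the second is attained by
$$\beta=\min(1,\rho/\ell),\qquad\text{with }\ell>0\text{ such that }\int\beta^2=4\kappa,\tag{3}$$
since this $\beta$ minimizes $(1-\beta)\rho+\ell\beta^2/2$ pointwise. In particular, $D(\kappa)=0$ if and only if $\kappa\ge B$, and $D_*(\kappa)=0$ if and only if $\kappa\ge B/4$.

## 3 Non-recurrent sets and projection error

### 3.1 Statistics along long trajectories

We first record two properties that hold for every sequence (2). The mean with respect to $\mu$ conditioned on a set $A$ is denoted by $\mathbb E_A$.

**Lemma 1.** *Let $I\subset[0,1]$ be an interval of positive length and let $A=\bigcup_{u\in I}S_{uT}(\Gamma)$. Then $\mathbb E_A\mathcal K_tb\to\int b\,d\mu$, uniformly in $t\in\mathbb R$ and in $b$ from any relatively compact subset of $L^1(\mu)$. Consequently, for $b,b'\in L^2(\mu)$ and piecewise continuous $w$,*
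$$\int_0^1w(u)\langle Jb(u),Jb'(u)\rangle\,du\to\langle b,b'\rangle\int_0^1w.\tag{4}$$

**Proof:** The functionals $\mathbb E_A\mathcal K_t$ are uniformly bounded on $L^1(\mu)$, so it suffices to treat a single bounded $b$. We have $\mu(A\triangle S_sA)/\mu(A)\le2|s|/(|I|T)$. For fixed $L$, replacing $b$ by $L^{-1}\int_0^L\mathcal K_sb\,ds$ therefore changes $\mathbb E_A\mathcal K_tb$ by $o(1)$, uniformly in $t$. By the mean ergodic theorem, this average tends to $\int b\,d\mu$ in $L^1$ as $L\to\infty$. This proves the first claim. Applying it to $b\overline{b'}$ and approximating $w$ uniformly by step functions gives (4). $\square$

**Lemma 2.** *Let $U\subset[0,1]$ be an interval of positive length, let $w$ be piecewise continuous on $U$, and let $z=wJb$ with $b\in L^2(\mu)$. Denote by $\hat z_m$ the coefficients of $z$ in the basis $|U|^{-1/2}\mathrm e(mu/|U|)$, and put $\omega_m=m/(|U|T)$. Let $(R_sz)(u)=z(u+s/T)$, with $z$ extended $|U|$-periodically. Then:*

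*(a) $\|R_sz-wJ\mathcal K_sb\|_{L^2(U)}\to0$ whenever $s=o(T)$;*

*(b) $\sum_m\|\hat z_m\|^2\delta_{\omega_m}\to\|w\|^2\sigma_b$ weakly.*

**Proof:** Remove small fixed intervals around the endpoints of $U$ and the jumps of $w$. On the remainder, the difference in (a) equals $(w(u+s/T)-w(u))J\mathcal K_sb(u)$, which tends to zero in norm. By Lemma 1, the contribution of the removed intervals to the squared norm is asymptotically at most a constant times their length. This proves (a).

The Fourier transform of the measure in (b), at a fixed $s$, is $\langle R_sz,z\rangle$. By (a) and (4) it tends to $\|w\|^2\langle\mathcal K_sb,b\rangle$. Lévy's continuity theorem gives (b). $\square$

### 3.2 Bounds valid for every non-recurrent set

The lower bound will follow from a rank argument. For $0<a\le1/2$ and $y\in\mathcal H$, extended periodically, let $M_a(y):L^2[0,1]\to\mathcal H$ be the integral operator with kernel
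$$\big(1_{[0,a]}(u)-1_{[0,a]}(u')\big)\,y(u-u').$$
This is the commutator of multiplication by $1_{[0,a]}$ with convolution by $y$. In the basis $\mathrm e(mu)$ it has zero diagonal and off-diagonal entries
$$M_a(y)_{mn}=\frac{\hat y_n-\hat y_m}{2\pi i(m-n)}\big(1-\mathrm e(an-am)\big)\in L^2(\nu).\tag{5}$$

**Lemma 3.** *For $y\in\mathcal H$ and $b\in L^2(\mu)$ the following hold.*

*(a) For any $Z\subset\mathbb Z$, we have $\sum_{m,n\in Z}\|M_a(y)_{mn}\|^2\le2a\sum_{m\in Z}\|\hat y_m\|^2$.*

*(b) $\|M_a(Jb)\|_{\rm HS}^2\to2a(1-a)\|b\|^2$.*

*(c) If $\sigma_b\le c\,d\omega$, then $\|M_a(Jb)\|_{\rm op}^2\le c/(\mu(X_T)T)$.*

**Proof:** Integrating the squared kernel gives
$$\|M_a(y)\|^2_{\rm HS}=\int_0^12\min(u,1-u,a)\,\|y(u)\|^2du.$$
This implies (b) by (4). It also implies (a), since by (5) we may first delete the Fourier coefficients of $y$ outside $Z$.

For (c), let $\psi$ be supported in $[0,a]$. Then $M_a(Jb)\psi=-1_{[a,1]}Jb_\psi$, where $b_\psi=\int\psi(u)\mathcal K_{-uT}b\,du$, and
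$$\|b_\psi\|^2=\int\Big|\int\psi(u)\mathrm e(-uT\omega)\,du\Big|^2d\sigma_b(\omega)\le\frac cT\|\psi\|^2.$$
If $\psi$ is supported in $[a,1]$, then $M_a(Jb)\psi=1_{[0,a]}J\mathcal K_Tb_\psi$. These two blocks have orthogonal domains and orthogonal ranges, which proves (c). $\square$

We can now state the main result.

**Theorem 1.** *For every ergodic flow, every $h\in L^2(\mu)$ and every sequence satisfying (2),*
$$D_*(\kappa/\theta)\le\liminf E\le\limsup E\le D(\kappa).$$

**Proof: Step 1 (upper bound).** Let $0<\epsilon<\kappa/2$, let $1_F$ attain $D(\kappa-2\epsilon)$, and take $G$ from (1). Keep the Fourier terms of $Jh$ with $m/T\in G$. For large $k$ there are at most $N$ of them. Lemma 2(b) gives
$$\limsup E\le\sigma_h(G^c)\le D(\kappa-2\epsilon)+\epsilon,$$
and we let $\epsilon\to0$.

**Step 2 (frequency bands).** For the lower bound we may assume $4\kappa/\theta<B$. Take $\beta$ and $\ell$ from (3), with $\kappa/\theta$ in place of $\kappa$. Note that $\beta\le\rho/\ell$ is integrable.

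Fix $\epsilon>0$. Choose disjoint compact sets $F_1,\dots,F_r$, carrying no singular part of $\sigma_h$, and constants $c_i>0$ such that
$$\frac{c_i}{1+\epsilon}\le\rho\le c_i\ \text{ on }F_i,\qquad\int_{(\bigcup_i F_i)^c}\beta\le\epsilon.$$
Choose $\delta>0$ so small that the closed $\delta$-neighborhoods $G_i$ of the $F_i$ are disjoint and $\sum_i\sigma_h(G_i\setminus F_i)\le\epsilon^2$. Put
$$Z_i=\{m\in\mathbb Z:m/T\in G_i\},\qquad a_i=\tfrac12\min(1,c_i/\ell),\qquad\gamma_i=\sqrt{\ell/c_i}.$$
Then $2a_i\gamma_i^2\le1$, and $2a_i\ge\beta$ on $F_i$.

**Step 3 (a matrix of low rank).** Choose $v\in\mathcal E_N$ with $\|Jh-v\|^2\le E+o(1)$. In particular $\|v\|=O(1)$. After a small perturbation, none of the numbers $z_j=\lambda_jT/(2\pi i)$ is an integer. Then $\hat v_m=\sum_j\tilde g_j/(m-z_j)$ for some $\tilde g_j\in L^2(\nu)$, and so
$$\frac{\hat v_n-\hat v_m}{m-n}=\sum_{j=1}^N\frac{\tilde g_j}{(m-z_j)(n-z_j)}\qquad(m\ne n).\tag{6}$$

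Let $Z=\bigcup_i Z_i$. For $m\in Z_i$ put $\zeta_m=\mathrm e(a_im)$ and $\gamma(m)=\gamma_i$. Define $\mathbf M:\mathbb C^Z\to L^2(\nu)^Z$ by
$$\mathbf M_{mn}=\gamma(n)\,\frac{\hat v_n-\hat v_m}{2\pi i(m-n)}\,(1-\bar\zeta_m\zeta_n),\qquad\mathbf M_{mm}=0.$$
The last factor vanishes on the diagonal. We may therefore substitute the right side of (6) in *all* entries, which shows that $\operatorname{rank}\mathbf M\le2N$.

By (5), the $Z_i\times Z_i$ block of $\mathbf M$ is the corresponding block of $\gamma_iM_{a_i}(v)$. The other blocks have total squared Hilbert–Schmidt norm $O(1/T)$. Indeed, the sets $G_i$ are a positive distance apart, and for each fixed $\delta'>0$ and all $y\in\mathcal H$,
$$\sum_{|m-n|\ge\delta'T}\frac{\|\hat y_m\|^2+\|\hat y_n\|^2}{(m-n)^2}=O(\|y\|^2/T).\tag{7}$$

**Step 4 (a comparison matrix).** Let $\mathbf M_0$ be block diagonal, its $i$-th block being the $Z_i\times Z_i$ block of $\gamma_iM_{a_i}(Jh_{F_i})$. Let $\Pi_i$ be the Fourier projection onto $Z_i$. By Lemma 2(b),
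$$\limsup\sum_i\|\Pi_iJ(h-h_{F_i})\|^2\le\sum_i\sigma_h(G_i\setminus F_i)\le\epsilon^2.$$
Lemma 3(a) and Step 3 therefore give
$$\|\mathbf M_0-\mathbf M\|_{\rm HS}\le\Big(\sum_i\|\Pi_i(Jh_{F_i}-v)\|^2\Big)^{1/2}+o(1)\le\sqrt E+\epsilon+o(1).\tag{8}$$
Lemma 3(c) gives
$$\|\mathbf M_0\|^2_{\rm op}\le\frac{\ell}{\mu(X_T)T}.\tag{9}$$

Consider an entry of $M_{a_i}(Jh_{F_i})$ outside $Z_i\times Z_i$. Either $|m-n|\ge\delta T/2$, or both $m/T$ and $n/T$ are at distance at least $\delta/2$ from $F_i$. Entries of the first kind have total squared norm $o(1)$ by (7). So do those of the second kind, by Lemmas 3(a) and 2(b). Hence Lemma 3(b) yields
$$\lim\|\mathbf M_0\|^2_{\rm HS}=\sum_i\frac\ell{c_i}\,2a_i(1-a_i)\,\sigma_h(F_i)\ge\frac\ell{1+\epsilon}\Big(\int\beta\big(1-\tfrac\beta2\big)-\epsilon\Big).\tag{10}$$
Here we used that $s(1-s/2)$ is increasing on $[0,1]$.

**Step 5.** The kernel of $\mathbf M$ has codimension at most $2N$. Restricting to this kernel gives
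$$\|\mathbf M_0-\mathbf M\|^2_{\rm HS}\ge\|\mathbf M_0\|^2_{\rm HS}-2N\|\mathbf M_0\|^2_{\rm op}.$$
Insert (8)–(10), let $k\to\infty$, and then let $\epsilon\to0$. Since $\int\beta^2=4\kappa/\theta$, we obtain
$$\liminf E\ge\ell\int\beta\big(1-\tfrac\beta2\big)-\frac{2\ell\kappa}\theta=\int\ell\beta(1-\beta).$$
Wherever $\beta<1$ we have $\ell\beta=\rho$. The right side is therefore $\int(1-\beta)\rho=D_*(\kappa/\theta)$. $\square$

**Vanishing error.** The error tends to zero if $\kappa\ge B$, and it stays bounded away from zero if $\kappa<\theta B/4$. If $B=\infty$, no budget proportional to $T$ makes it vanish under (2).

**Example (flat spectrum).** For $\rho=1_{[0,1]}$ we have $D(\kappa)=(1-\kappa)_+$ and $D_*(\kappa)=(1-2\sqrt\kappa)_+$. With $\theta=1$, the rate needed to capture a fraction $s$ of the energy lies between $s^2/4$ and $s$. Thus the gain can exceed four when only a rough approximation is required.

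## 4 Attaining the lower bound

Let $X$ be the Heisenberg manifold, obtained from $\mathbb R^3$ by the identifications
$$(x_1,x_2,x_3)\sim(x_1+1,x_2,x_3+x_2)\sim(x_1,x_2+1,x_3)\sim(x_1,x_2,x_3+1)$$
and embedded smoothly in some $\mathbb R^d$. Consider the nilflow
$$\dot x_1=1,\qquad\dot x_2=\alpha,\qquad\dot x_3=\alpha x_1.\tag{11}$$
It preserves the volume $\mu$ and is ergodic for irrational $\alpha$ [14]. Let $\mathcal W\subset L^2(\mu)$ be the closed invariant subspace of functions satisfying $b(x_1,x_2,x_3+s)=\mathrm e(s)b(x)$.

**Theorem 2.** *Let $\alpha$ be irrational with $\liminf_{q\to\infty}q\operatorname{dist}(q\alpha,\mathbb Z)=0$, as is the case for almost every $\alpha$. For every $\theta\in(0,1]$, the flow (11) has non-recurrent surfaces $\Gamma_k$, with horizons $T_k\to\infty$ and $\mu(X_{T_k})\to\theta$, such that*
$$E\to D_*(\kappa/\theta)$$
*for every $h\in\mathcal W$ whenever $N_k/T_k\to\kappa\in(0,\infty)$. Every nonnegative $\rho\in L^1(\mathbb R)$ is the spectral density of some $h\in\mathcal W$.*

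**Proof: Step 1 (spectrum).** Expansion in a Fourier series in $x_2$ shows that the Weil–Brezin map
$$\psi\mapsto\mathrm e(x_3)\sum_{j\in\mathbb Z}\mathrm e\big(jx_2-\tfrac\alpha2(x_1+j)^2\big)\,\psi(x_1+j)$$
is unitary from $L^2(\mathbb R)$ onto $\mathcal W$. The flow is
$$S_t(x)=\big(x_1+t,\ x_2+\alpha t,\ x_3+\alpha x_1t+\alpha t^2/2\big),$$
so $\mathcal K_t$ corresponds to $\psi\mapsto\psi(\cdot+t)$. The spectral density is thus $|\hat\psi|^2$, which proves the last claim.

**Step 2 (the surfaces).** Choose integers $p=p_k$ and $q=q_k\to\infty$ such that $\delta=p-\alpha q$ has constant sign and $q\delta\to0$. The function
$$\chi(x)=\mathrm e(px_1-qx_2-\alpha q^2/2)$$
satisfies $\mathcal K_t\chi=\mathrm e(\delta t)\chi$. Take $\theta_k\in(0,1)$ tending to $\theta$, and set
$$\Gamma=\{\chi=1\},\qquad T=\theta_k/|\delta|.$$
Then $\Gamma$ is non-recurrent, $\mu(X_T)=\theta_k$ and $q=o(T)$. Moreover, $J\chi$ converges uniformly to $\xi(u)=\mathrm e(\pm\theta u)$, the sign being that of $\delta$.

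For $b\in\mathcal W$, the identifications defining $X$ give
$$\mathcal K_qb(x)=\chi(x)\,b(x_1,\ x_2-\delta,\ x_3-\delta x_1).$$
In the representation of Step 1, the second factor corresponds to $\mathrm e(-\delta s)\psi(s)$. Hence $\|\mathcal K_qb-\chi b\|\to0$. By Lemma 2(a), for every fixed $U$ and $w$,
$$\|R_q(wJb)-\xi wJb\|_{L^2(U)}\to0.\tag{12}$$
This relation ties the frequency modulo $1/q$ to the position $u$ within the horizon.

**Step 3 (one time slice).** Let $I$ be a closed interval of positive length contained in $[0,\frac12]$ or in $[\frac12,1]$. Put $U=[0,\max I]$ in the first case and $U=[\min I,1]$ in the second. Let $G$ be a finite union of bounded open intervals and let $\epsilon>0$. We claim that, for large $k$, the function $1_IJh_G$ is within $\epsilon$ of an exponential sum with at most
$$\big(\theta\,|U|\,|I|\,|G|+\epsilon\big)T\tag{13}$$
terms.

Set $w=e^{cu}1_I$, where $c$ is a fixed number, positive in the first case and negative in the second. Let $z=wJh_G$ on $U$. Since $R_q$ is an isometry, applying (12) to $w,\xi w,\xi^2w,\dots$ gives $\|R_q^jz-\xi^jz\|\to0$ for each $j\ge0$. By (4),
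$$\sum_m\|\hat z_m\|^2\,\mathrm e(q\omega_m)^j=\langle R_q^jz,z\rangle\to\|h_G\|^2\int_I\xi^j|w|^2.$$
The measures $\sum_m\|\hat z_m\|^2\delta_{\mathrm e(q\omega_m)}$ on the unit circle therefore converge weakly to a measure carried by the arc $\xi(I)$. This arc has normalized length $\theta|I|$.

Let $O\supset\xi(I)$ be a slightly longer open arc, of normalized length $|O|$. Form $\tilde z$ by keeping the Fourier terms of $z$ with
$$\omega_m\in G\qquad\text{and}\qquad\mathrm e(q\omega_m)\in O.$$
The preceding convergence and Lemma 2(b) give $\|z-\tilde z\|_{L^2(U)}\to0$. The admissible frequencies form $O(q)$ intervals of total length $|G||O|+o(1)$. Since the $\omega_m$ have spacing $1/(|U|T)$ and $q=o(T)$, the number of terms kept is $(|U||G||O|+o(1))T$. This satisfies (13) if the arc is short enough.

Now $v=e^{-cu}\tilde z$ is an exponential sum with the same number of terms, and $\|v-1_IJh_G\|_{L^2(U)}\to0$. Since $\tilde z$ has period $|U|$,
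$$\|v\|^2_{L^2([0,1]\setminus U)}\le\frac{\|v\|^2_{L^2(U)}}{e^{2|c||U|}-1}\le\frac{\|h\|^2+o(1)}{e^{2|c||U|}-1}.$$
Taking $|c|$ large proves the claim.

**Step 4 (summing the slices).** Let $\beta:\mathbb R\to[0,1]$ be Borel and compactly supported, with $\frac\theta4\int\beta^2<\kappa$. By truncation and scaling, such functions suffice to approach $D_*(\kappa/\theta)$.

Split $[0,1]$ into $2n$ equal slices. For $1\le i\le n$, let $F_i=\{\beta\ge i/n\}$ and take $G_i$ from (1). Apply Step 3 with $G=G_i$ to the $i$-th slice from each end, and add the resulting sums. Up to terms that vanish with $\epsilon$, the total number of exponentials divided by $T$ is at most
$$\sum_{i=1}^n2\theta\,\frac i{2n}\,\frac1{2n}\,|F_i|\le\frac\theta4\int\beta\Big(\beta+\frac1n\Big).$$
This is less than $\kappa$ for large $n$. By (4), the limiting squared error is, again up to terms that vanish with $\epsilon$, at most
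$$\sum_{i=1}^n\frac1n\int_{F_i^c}\rho\le\int\Big(1-\beta+\frac1n\Big)\rho.$$
Let $\epsilon\to0$, then $n\to\infty$, and take the infimum over $\beta$. We obtain $\limsup E\le D_*(\kappa/\theta)$, and Theorem 1 completes the proof. $\square$

## 5 Chaotic flows

We now turn to flows for which the upper bound of Theorem 1 is exact. Let $\mathcal P$ be the Pinsker $\sigma$-algebra of $S_1$, that is, its largest factor of zero entropy. The space $L^2(\mathcal P)$ is invariant under every $\mathcal K_t$, because $S_t$ commutes with $S_1$.

The Rokhlin–Sinai theorem [15] provides increasing $\sigma$-algebras $\mathcal F_n$, $n\in\mathbb Z$, with $\mathcal F_{n+1}=S_1^{-1}\mathcal F_n$. Modulo null sets, they generate the Borel $\sigma$-algebra and have intersection $\mathcal P$. We denote the conditional expectation given $\mathcal F_n$ by $Q_n$.

For a finite set $Z\subset\mathbb C$ and a length $L$, let $P$ be the orthogonal projection of $L^2[0,L]$ onto $\operatorname{span}\{\mathrm e(zt):z\in Z\}$. Define
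$$\beta_Z(\omega)=\frac1L\,\|P\,\mathrm e(\omega\,\cdot)\|^2,\qquad\omega\in\mathbb R.$$
Then $0\le\beta_Z\le1$, the function $\beta_Z$ increases with $Z$, and $\int\beta_Z=\#Z/L$ by Plancherel's theorem.

**Lemma 4.** *Assume (2) and $h\perp L^2(\mathcal P)$. Fix $\eta\in(0,1)$ and put $L=(1-\eta)T$. If $v$ is an exponential sum whose eigenvalues lie in $2\pi iZ$, where $\#Z=O(T)$, then*
$$\|Jh-v\|^2\ge(1-\eta)\int(1-\beta_Z)\,d\sigma_h-o(1).$$

**Proof:** Let $A=\bigcup_{0\le s\le\eta T}S_s(\Gamma)$, and let $y_x(t)=h(S_t(x))$ for $t\in[0,L]$. A span of exponentials is translation invariant, so
$$T\|Jh-v\|^2\ge\mathbb E_A\|y-Py\|^2.$$
The spectral theorem gives $\mathbb E_X\|y-Py\|^2=L\int(1-\beta_Z)\,d\sigma_h$. By Lemma 1, $(\mathbb E_A-\mathbb E_X)\|y\|^2=o(T)$. It remains to prove the same estimate for $\|Py\|^2$.

Fix $\epsilon\in(0,1)$. For a bounded function $b$ and an integer $r\ge1$, put
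$$b_t=(Q_{\lfloor t\rfloor+r}-Q_{\lfloor t\rfloor-r})\mathcal K_tb.$$
Then $b_{t+1}=\mathcal K_1b_t$ and $|b_t|\le C:=2\|b\|_\infty$. The set $\{\mathcal K_th:0\le t\le1\}$ is compact and orthogonal to $L^2(\mathcal P)$. By martingale convergence, we can thus choose $b$ and $r$ with $\sup_t\|\mathcal K_th-b_t\|\le\epsilon$.

Replacing $y_x(t)$ by $b_t(x)$ changes both means of $\|Py\|^2$ by $O(\epsilon T)$, with a constant independent of $b$ and $r$. After this replacement, the difference of the means is at most $\|P\|_{\rm HS}\|\Delta\|_{L^2([0,L]^2)}$ in modulus, where
$$\Delta(t,s)=\int b_t\overline{b_s}\,\varphi\,d\mu,\qquad\varphi=\frac{1_A}{\mu(A)}-1.$$
Since $\|P\|_{\rm HS}^2=O(T)$, it suffices to show that $\|\Delta\|^2=o(T)$.

For $|t-s|\le2r+1$, the products $b_t\overline{b_s}$ are Koopman translates of elements of a relatively compact subset of $L^1(\mu)$. By Lemma 1, $\Delta\to0$ uniformly on this strip. Its contribution is therefore $o(T)$.

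Outside the strip we may assume $t>s$. Write $t=n+u$ and $s=m+u'$, where $u,u'\in[0,1)$ and $m\le n-2r$. Fix $u$, $u'$ and the residues of $n$ and $m$ modulo $2r$. Given coefficients $c_{nm}$, put
$$W_n=\sum_{m\le n-2r}c_{nm}\overline{b_{m+u'}}.$$
The terms of $W_n$ are orthogonal and $\mathcal F_{n-r}$-measurable. Hence $b_{n+u}W_n$ lies in the range of $Q_{n+r}-Q_{n-r}$, and these ranges are mutually orthogonal. It follows that
$$\Big\|\sum_nb_{n+u}W_n\Big\|^2\le C^2\sum_n\|W_n\|^2\le C^4\sum_{n,m}|c_{nm}|^2.$$
By duality, $\sum_{n,m}|\Delta(n+u,m+u')|^2\le C^4\|\varphi\|^2=O(1)$. Summing over the residues and integrating over $u,u'$ shows that the region outside the strip contributes $O(1)$. $\square$

The next lemma recovers the exponents from $\beta_Z$. It involves no dynamics and is proved in the Appendix.

**Lemma 5.** *Suppose that $L_k\to\infty$ and $\beta_{Z_k}\to1_\Omega$ in $L^1(\mathbb R)$, where $|\Omega|<\infty$. Then $L_k^{-1}\sum_{z\in Z_k}\delta_z$ converges weakly on $\mathbb C$ to the Lebesgue measure on $\Omega\subset\mathbb R$.*

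**Theorem 3.** *Suppose that the projection of $h$ onto $L^2(\mathcal P)$ has singular spectral measure. Then $E\to D(\kappa)$ along every sequence satisfying (2).*

*Suppose in addition that $\Omega=\{\rho>\ell\}$ has measure $\kappa$ for some $\ell\ge0$. Then the eigenvalues of any $v\in\mathcal E_N$ with $\|Jh-v\|^2=E+o(1)$ satisfy*
$$\frac1T\sum_{j=1}^N\delta_{\lambda_j/(2\pi i)}\to1_\Omega(\omega)\,d\omega\qquad\text{weakly on }\mathbb C.$$

**Proof:** Write $h=h_0+h_1$ with $h_0\in L^2(\mathcal P)$ and $h_1\perp L^2(\mathcal P)$. Then $\sigma_h=\sigma_{h_0}+\sigma_{h_1}$, so $\sigma_{h_1}\ge\rho\,d\omega$. Theorem 1 applied to $h_0$, together with a diagonal argument, gives sums $v_0$ of $o(T)$ exponentials with $\|Jh_0-v_0\|\to0$.

Let $v\in\mathcal E_N$ have squared error $E+o(1)$, and let $2\pi iZ$ be the set of eigenvalues of $v$ and $v_0$. Apply Lemma 4 to $h_1$ and $v-v_0$, letting $\eta\to0$ sufficiently slowly. Then $L/T\to1$ and
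$$E\ge\int(1-\beta_Z)\rho-o(1),\qquad\int\beta_Z\le\kappa+o(1).\tag{14}$$
Thus $\liminf E\ge D(\kappa)$, and Theorem 1 gives $E\to D(\kappa)$.

Under the additional assumption, $D(\kappa)=\int_{\Omega^c}\rho$, and
$$\int(1-\beta_Z)\rho-D(\kappa)=\int(1_\Omega-\beta_Z)(\rho-\ell)+\ell\Big(\kappa-\int\beta_Z\Big).$$
The integrand on the right is nonnegative. By (14) it follows that $\int_\Omega(1-\beta_Z)(\rho-\ell)\to0$. Hence $\beta_Z\to1$ in $L^1(\Omega)$, and the bound on $\int\beta_Z$ gives $\beta_Z\to1_\Omega$ in $L^1(\mathbb R)$.

In particular $\#Z=\kappa T+o(T)$. The set $Z$ therefore differs from the list $(\lambda_j/(2\pi i))_{j\le N}$ in $o(T)$ entries, and Lemma 5 completes the proof. $\square$

**Scope.** For a Kolmogorov flow, $\mathcal P$ is trivial, so the first assumption holds for every $h$. Examples include mixing Anosov flows with Gibbs measures [16]. For such flows, the equally spaced imaginary eigenvalues used in Step 1 of Theorem 1 already achieve the optimal limiting error.

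## 6 Conclusion

This work quantified the benefit of optimizing the non-recurrent set for ergodic flows. The limiting projection error lies between two explicit functionals of the spectral density, and both extremes occur. For vanishing error and full coverage, they differ by exactly a factor of four in the number of eigenfunctions.

The results concern scalar observables and long horizons. They do not address the regularity of the eigenfunctions or the amount of data needed to learn them. It would be interesting to determine whether mixing flows of zero entropy, such as horocycle flows, permit any gain.

## Appendix

We prove Lemma 5. By translation invariance we may work on $[-L/2,L/2]$. A function $\psi$ is orthogonal to all $\mathrm e(zt)$, $z\in Z$, exactly when its transform $\int\overline{\psi(t)}\mathrm e(\zeta t)\,dt$ vanishes on $Z$. We write $\operatorname{sinc}\zeta=\sin(\pi\zeta)/(\pi\zeta)$.

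**Step 1 (no mass escapes).** For every finite set $Y\subset\mathbb C$ we claim that
$$L\beta_Y(\omega)\le s:=\sum_{z\in Y}\frac2{|z-\omega|}.\tag{15}$$
We may assume $\omega=0$ and $s<L$. Consider
$$F(\zeta)=\frac{\sin\pi(L-s)\zeta}{\pi\zeta}\prod_{z\in Y}\Big(1-\frac{\zeta^2}{z^2}\Big)\operatorname{sinc}^2\frac\zeta{|z|}.$$
This function has exponential type at most $\pi L$ and vanishes on $Y$. Since $(1+x^2)\operatorname{sinc}^2x\le1$ on $\mathbb R$, we have $\|F\|^2\le L-s=F(0)$. By the Paley–Wiener theorem, the squared distance from the constant $1$ to the span is at least $F(0)^2/\|F\|^2\ge L-s$. This proves (15).

Suppose that the measures in Lemma 5 are not tight. Along a subsequence there are then $c>0$ and subsets $Y\subset Z$ with $\#Y\ge cL$ and $\min_{z\in Y}|z|\to\infty$. Since $\#Y=O(L)$, inequality (15) gives $\beta_Y\to0$ locally uniformly. As $\beta_Y\le\beta_Z$ and $\beta_Z$ converges in $L^1$, we obtain $\int\beta_Y\to0$. This contradicts $\int\beta_Y\ge c$.

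**Step 2 (a density bound).** Suppose that $\beta_{Y_k}(\omega_k)\to0$ for a bounded real sequence $\omega_k$. We claim that every weak limit of $L^{-1}\sum_{z\in Y}\delta_z$ is dominated by the Lebesgue measure on $\mathbb R$. After passing to a subsequence and translating, we may assume $\omega_k=0$.

Let $\psi=1-P1$, where $P$ is the projection associated to $Y$. Then $\|\psi\|^2\le L$ and $\|\psi-1\|^2=o(L)$. Choose integers $n=o(L)$ with $\log L=o(n)$ and $\|\psi-1\|^2=o(n)$. The function
$$F(\zeta)=(\operatorname{sinc}\zeta)^n\int_{-L/2}^{L/2}\overline{\psi(t)}\,\mathrm e(\zeta t)\,dt$$
vanishes on $Y$ and satisfies
$$|F(\zeta)|\le Le^{\pi(L+n)|\operatorname{Im}\zeta|}\min(1,|\zeta|^{-n}).\tag{16}$$

Now $F$ is the transform of the convolution of $\bar\psi$ with a probability density supported in $[-n/2,n/2]$. On each of the intervals $\pm[L/2-2n,L/2-n]$, this convolution has norm at least $\sqrt n-\|\psi-1\|\ge1$ for large $k$. Plancherel's theorem gives
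$$\int|F(x\pm i)|^2dx\ge e^{2\pi L-8\pi n}.$$
By (16), the range $|x|>e^{6\pi}$ contributes $O(L^2e^{2\pi L-10\pi n})$, which is negligible. The subharmonic functions $u_k=L^{-1}\log|F|$ therefore satisfy
$$\max_{|x|\le e^{6\pi}}u_k(x\pm i)\ge\pi-o(1).$$

We use the following result [13, Theorem 4.1.9]. Let subharmonic functions $u_k$ on $\mathbb C$ be locally uniformly bounded above and not tend locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$, with $\limsup\max_Ku_k\le\max_Ku$ for every compact $K$.

In our case $u\le\pi|\operatorname{Im}\zeta|$ by (16), with equality at some point of each open half-plane. The maximum principle gives $u=\pi|\operatorname{Im}\zeta|$. Taking Laplacians, the zero counting measures of $F$, divided by $L$, converge locally to the Lebesgue measure on $\mathbb R$. This proves the claim.

**Step 3 (identifying the limit).** Let $\mathfrak m$ be a weak limit of $L^{-1}\sum_{z\in Z}\delta_z$. By Step 1 its mass is $|\Omega|$. Fix $R>0$ and put $\Omega'=[-R,R]\setminus\Omega$.

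There are finite sets $Z'\subset\mathbb R$, disjoint from $Z$, such that $\beta_{Z'}\to1_{\Omega'}$ in $L^1$ and $L^{-1}\sum_{z\in Z'}\delta_z\to1_{\Omega'}d\omega$. To see this, suppose first that $\Omega'$ is a finite union of intervals, and intersect it with a translate of $L^{-1}\mathbb Z$ that avoids $Z$. Then
$$\beta_{Z'}(\omega)=\sum_{z\in Z'}\operatorname{sinc}^2(L(\omega-z))$$
converges to $1_{\Omega'}$ almost everywhere, and its integral converges to $|\Omega'|$. This gives convergence in $L^1$. The general case follows by approximation and a diagonal argument.

For $Y=Z\cup Z'$ we have $\beta_Y\ge\max(\beta_Z,\beta_{Z'})$ and $\int\beta_Y\to|\Omega|+|\Omega'|$. Hence $\beta_Y\to0$ in $L^1$ outside $\Omega\cup\Omega'$, and Step 2 applies. It gives $\mathfrak m+1_{\Omega'}d\omega\le d\omega$. Since $R$ is arbitrary, $\mathfrak m\le1_\Omega d\omega$. The total masses agree, so equality holds. $\square$

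## References

[1] M. Korda and I. Mezić. Optimal construction of Koopman eigenfunctions for prediction and control. *IEEE Trans. Automat. Control*, 65, 2020. arXiv:1810.08733.

[2] I. Mezić. Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry. *J. Nonlinear Sci.*, 30, 2020.

[3] E. Bollt. Geometric considerations of a good dictionary for Koopman analysis of dynamical systems. arXiv:1912.09570.

[4] D. Lind. Locally compact measure preserving flows. *Adv. Math.*, 15, 1975.

[5] M. Kac, W. L. Murdock and G. Szegő. On the eigen-values of certain Hermitian forms. *J. Rational Mech. Anal.*, 2, 1953.

[6] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117, 1967.

[7] M. Korda, M. Putinar and I. Mezić. Data-driven spectral analysis of the Koopman operator. *Appl. Comput. Harmon. Anal.*, 48, 2020.

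[8] M. J. Colbrook and A. Townsend. Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems. *Comm. Pure Appl. Math.*, 77, 2024.

[9] D. Giannakis. Delay-coordinate maps, coherence, and approximate spectra of evolution operators. arXiv:2007.02195.

[10] F. Arana-Herrera, J. Athreya and G. Forni. Heisenberg translation flows. arXiv:2509.21803.

[11] N. Derevianko, G. Plonka and M. Petz. From ESPRIT to ESPIRA: estimation of signal parameters by iterative rational approximation. *IMA J. Numer. Anal.*, 43, 2023.

[12] F. Merlevède and M. Peligrad. On the empirical spectral distribution for matrices with long memory and independent rows. *Stochastic Process. Appl.*, 126, 2016.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, second edition, 1990.

[14] L. Auslander, L. Green and F. Hahn. *Flows on Homogeneous Spaces*. Princeton University Press, 1963.

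[15] V. A. Rokhlin and Ya. G. Sinai. Construction and properties of invariant measurable partitions. *Dokl. Akad. Nauk SSSR*, 141, 1961.

[16] M. Ratner. Anosov flows with Gibbs measures are also Bernoullian. *Israel J. Math.*, 17, 1974.
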